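\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setH}{\mathscr{H}}
\newcommand{\setP}{\mathscr{P}}
\newcommand{\setX}{\mathscr{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Minimax joint spectral radii with one hourglass set:\\
undecidability and the cost of approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozyakin's lower and upper minimax joint spectral radii $\mu(\setA,\setB)$ and $\eta(\setA,\setB)$ characterize two kinds of stabilizability of a linear switching system with disturbances $\setA$ and controls $\setB$. If both $\setA$ and $\setB$ are hourglass sets of positive matrices, the two radii are equal to the spectral radius of a single product $AB$.

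We examine what happens when only one of the sets has the hourglass property. Fix any hourglass set $\setP$ of two nonsingular, entrywise incomparable, positive rational $(N\times N)$-matrices, and let $\setX$ range over finite sets of positive rational matrices. Then the stabilizability criterion $\eta(\setX,\setP)<1$ and the inequality $\mu(\setP,\setX)\le1$ are undecidable for every $N\ge2$. The criterion $\mu(\setP,\setX)<1$ and the equality $\mu(\setX,\setP)=\eta(\setX,\setP)$ are undecidable for $N\ge5$. For fixed $N$ and entries in a fixed interval $[1/K,K]$, the numbers $\eta(\setX,\setP)$ and $\mu(\setP,\setX)$ can be computed with relative error $\eps$ in time $2^{O(\eps^{-(N-1)/(N+1)})}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, and for sufficiently large $K$, this is optimal up to the constant in the exponent.
\end{abstract}

\section{Introduction}

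Consider the discrete-time switching control system
\begin{equation}\label{E:system}
x(n)=A_nB_nx(n-1),\qquad A_n\in\setA,\quad B_n\in\setB,
\end{equation}
where $\setA$ and $\setB$ are finite sets of $(N\times N)$-matrices. The matrices $A_n$ are disturbances and the matrices $B_n$ are controls. To describe the best growth rate that the controller can secure, Kozyakin~\cite{Koz17} introduced the lower and upper minimax joint spectral radii
\begin{align*}
\mu(\setA,\setB)&=\lim_{n\to\infty}\max_{A_i\in\setA}\min_{B_i\in\setB}\|A_nB_n\cdots A_1B_1\|^{1/n},\\
\eta(\setA,\setB)&=\lim_{n\to\infty}\min_{B_i\in\setB}\max_{A_i\in\setA}\|A_nB_n\cdots A_1B_1\|^{1/n}.
\end{align*}
They reduce to the joint spectral radius $\rho(\setA)$ when $\setB=\{I\}$, and to the lower spectral radius $\check\rho(\setB)$ when $\setA=\{I\}$. He proved that $\mu<1$ and $\eta<1$ are stabilizability criteria. He also found an explicit common value of $\mu$ and $\eta$ when both sets are hourglass sets of positive matrices, and asked for which sets the equality $\mu=\eta$ holds in general.

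Our aim is to find out how far this explicit solution can be extended. We keep positivity, fix the dimension, and keep the hourglass property for one of the two sets. It turns out that the criterion $\eta<1$ is undecidable already for positive $(2\times2)$-matrices and the fixed hourglass set of controls
\begin{equation}\label{E:pair}
\setB=\left\{\begin{bmatrix}2&1\\1&1\end{bmatrix},\ \begin{bmatrix}1&2\\1&1\end{bmatrix}\right\}.
\end{equation}
For the same controls, and disturbances with entries in a fixed sufficiently wide interval, the time needed to compute $\eta$ with relative error $\eps$ depends on $\eps$ as $2^{\Theta(\eps^{-1/3})}$. Here the lower bound assumes the Exponential Time Hypothesis. In dimension $N$ the exponent $1/3$ becomes $(N-1)/(N+1)$.

The closest earlier undecidability results use either higher dimension or vanishing products. The inequality $\rho\le1$ is undecidable~\cite{BT00}, even for positive matrices~\cite{Rote1}. These proofs go through probabilistic automata, for which the constructions in~\cite{Rote2} need at least six coordinates. General matrix multiplication games are undecidable as well~\cite{ACDDHK}. Quartz, Shevchenko, De~Sterck and Liu~\cite{QSDL} recently proved that mortality is undecidable for integer $(2\times2)$-matrices. This makes $\check\rho<1$, and hence $\mu<1$ and $\eta<1$, undecidable in the plane, but it does not apply to positive matrices, whose products never vanish. Daviaud, Guillon and Merlet~\cite{DGM} studied the tropical joint spectral radius, a minimax quantity similar to $\eta$. They proved undecidability in dimension $554$, but exact computability when all entries are finite, which is the tropical counterpart of positivity.

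As for approximation, Akian, Gaubert, Marchesini and Morris~\cite{AGMM} considered the game in which the players move in turn and observe each other. For positive matrices they compute its value with accuracy $\eps$ in $O(\eps^{-2N})$ arithmetic operations; this covers $\rho$ and $\check\rho$. We show that no algorithm with running time polynomial in $1/\eps$ and the input length exists for $\mu$ or $\eta$, in any dimension $N\ge2$, unless $\mathrm P=\mathrm{NP}$.

The paper is organized as follows. Section~\ref{S:recall} recalls the necessary results of~\cite{Koz17}. Section~\ref{S:undec} states the undecidability results (Theorems~\ref{T:two} and~\ref{T:five}). Section~\ref{S:approx} states the upper and lower bounds for approximation (Theorems~\ref{T:upper} and~\ref{T:lower}). Section~\ref{S:comments} discusses the hypotheses, the origin of the methods and some open problems. All proofs are collected in Section~\ref{S:proofs}.

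\section{Stabilizability and hourglass sets}\label{S:recall}

System~\eqref{E:system} is \emph{path-dependent stabilizable} if for each sequence $\{A_n\}$ some sequence $\{B_n\}$ gives $A_nB_n\cdots A_1B_1\to0$. It is \emph{path-independent periodically stabilizable} if one periodic sequence $\{B_n\}$ does this for all $\{A_n\}$.

\begin{proposition}[\cite{Koz17}]\label{P:criteria}
The limits defining $\mu$ and $\eta$ exist, are independent of the norm, and satisfy $\mu\le\eta$. Path-dependent stabilizability is equivalent to $\mu(\setA,\setB)<1$. Path-independent periodic stabilizability is equivalent to $\eta(\setA,\setB)<1$.
\end{proposition}

Inequalities between vectors or matrices are understood entrywise, and `positive' means that all entries are strictly positive. For finite sets, the definition of an hourglass set in~\cite{Koz16,Koz17} is equivalent to the following one.

\begin{definition}
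A finite set $\setA$ of positive matrices is an \emph{hourglass set}, or \emph{$\setH$-set}, if for every $u>0$ the set $\{Au: A\in\setA\}$ has a greatest and a least element.
\end{definition}

\begin{proposition}[\cite{Koz17}]\label{P:H}
If $\setA$ and $\setB$ are finite $\setH$-sets, then
\[
\mu(\setA,\setB)=\eta(\setA,\setB)=\min_{B\in\setB}\max_{A\in\setA}\rho(AB).
\]
\end{proposition}

Thus, for two rational $\setH$-sets, both kinds of stabilizability are decided by comparing finitely many algebraic numbers with~$1$. Our lower bounds use the following $\setH$-sets.

\begin{definition}
A \emph{crossing pair} is an $\setH$-set $\setP=\{P_0,P_1\}$ of two nonsingular positive rational matrices such that neither $P_0\le P_1$ nor $P_1\le P_0$.
\end{definition}

\begin{example}
Two positive matrices that differ in only one row form an $\setH$-set. Hence~\eqref{E:pair} is a crossing pair. To obtain one in any dimension $N\ge2$, take a nonsingular positive rational matrix $P_0$, and form $P_1$ by slightly increasing one entry and slightly decreasing another entry of the same row.
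\end{example}

\section{Undecidability of stabilizability}\label{S:undec}

In both theorems below the crossing pair is fixed. The input is a finite set $\setX$ of positive rational matrices of the same dimension.

\begin{theorem}\label{T:two}
Let $\setP$ be any crossing pair of dimension $N\ge2$. Then each of the inequalities
\[
\eta(\setX,\setP)<1,\qquad \mu(\setP,\setX)\le1
\]
is undecidable, even if the number of matrices in $\setX$ is bounded by a suitable absolute constant.
\end{theorem}

By Proposition~\ref{P:criteria}, no algorithm recognizes path-independent periodic stabilizability of positive planar systems with the controls~\eqref{E:pair}. For the other stabilizability criterion, and for the minimax equality, our construction needs three more coordinates.

\begin{theorem}\label{T:five}
Let $\setP$ be any crossing pair of dimension $N\ge5$. Then each of the relations
\[
\mu(\setP,\setX)<1,\qquad \mu(\setX,\setP)=\eta(\setX,\setP)
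\]
is undecidable, even if the number of matrices in $\setX$ is bounded by a suitable absolute constant.
\end{theorem}

In particular, the problem from~\cite{Koz17} of describing the pairs with $\mu=\eta$ has no algorithmically verifiable answer for $N\ge5$. This remains so when all matrices are positive and the controls form an $\setH$-set.

\section{Approximation of the minimax joint spectral radii}\label{S:approx}

The two sets play different roles in each radius. We call a set \emph{outer} or \emph{inner} according to the position of its extremum in the definition. Thus $\setB$ is outer for $\eta(\setA,\setB)$, and $\setA$ is outer for $\mu(\setA,\setB)$. We write $S$ for the bit length of the input and put
\[
\gamma=\frac{N-1}{N+1}.
\]
All algorithms are deterministic.

\begin{theorem}\label{T:upper}
Fix integers $N,K\ge2$. Given finite sets $\setA,\setB$ of rational $(N\times N)$-matrices with entries in $[1/K,K]$ and a rational $\eps\in(0,1)$, each of the numbers $\ln\mu(\setA,\setB)$ and $\ln\eta(\setA,\setB)$ can be computed with error at most $\eps$ in time
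\[
2^{O\left((\eps^{-1}\log_2p)^{\gamma}\right)}S^{O(1)},
\]
where $p$ is the larger of $2$ and the cardinality of the outer set. If the inner set is an $\setH$-set, then time $(S/\eps)^{O(1)}$ suffices.
\end{theorem}

The Exponential Time Hypothesis (ETH) is equivalent, by the sparsification lemma~\cite{IPZ}, to the following assertion: for some $c>0$, satisfiability of 3-CNF formulas with $n_1$ variables and $n_2$ clauses cannot be decided in time $O(2^{c(n_1+n_2)})$.

\begin{theorem}\label{T:lower}
For every crossing pair $\setP$ of dimension $N\ge2$ there is $K$ with the following property. Consider the problem of computing $\ln\eta(\setX,\setP)$ with error at most $\eps$, given $\eps$ and a finite set $\setX$ of rational rank-one matrices with entries in $[1/K,K]$.
\begin{enumerate}[\rm(i)]
\item Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time $(S/\eps)^{O(1)}$.
\item Under ETH, there is $c>0$ such that it cannot be solved in time $2^{c\eps^{-\gamma}}S^{O(1)}$.
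\end{enumerate}
The same assertions hold for $\ln\mu(\setP,\setX)$.
\end{theorem}

So the hourglass property of the inner set makes approximation polynomial. A crossing pair in the outer position, on the other hand, is under ETH as hard as any two-element outer set, up to the constant in the exponent.

The value of $\gamma$ has an informal explanation. After a number of moves of the outer player, the options of the inner player are described by a convex or concave function of $N-1$ variables. At accuracy $\delta$ such a function holds about $m=\delta^{-(N-1)/2}$ bits. The outer player needs about $m$ moves to write them, so they affect the growth rate by about $\eps=\delta/m$. This gives $m=\eps^{-\gamma}$.

\section{Comments and open problems}\label{S:comments}

\begin{remark}
Incomparability is essential for Theorem~\ref{T:lower}. If $P_0\le P_1$, then by monotonicity $\eta(\setX,\setP)=\rho(\setX P_0)$ and $\mu(\setP,\setX)=\check\rho(P_1\setX)$, and the algorithm of~\cite{AGMM} applies.
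\end{remark}

\begin{remark}
By Theorem~\ref{T:upper}, the radii of positive rational matrices are computable real numbers. The undecidability in Section~\ref{S:undec} therefore comes from the cases of exact equality. Theorem~\ref{T:lower} measures the difficulty that remains when a tolerance is allowed.
\end{remark}

\begin{remark}
All three lower bounds follow from Lemma~\ref{L:sim}, which simulates an automaton with any number of states by positive matrices of fixed dimension. Several ingredients are borrowed. Packing many points in convex position is the idea behind the entropy lower bounds of Dudley~\cite{Dudley} and Bronshtein~\cite{Bron}. Control states are also encoded by directions in the plane in~\cite{QSDL}, where a wrong transition is detected by a prime in a denominator; here it is penalized by strict convexity. Letting one player write a computation while the other selects one check is standard for max-plus automata, as is the use of a separator letter, see~\cite{ABK,DGM}. Those checks accumulate unbounded gains. For positive matrices a player can abandon a check at bounded cost, so we replace a counter value $\ell$ by a small number $\tau^\ell$. Testing equalities by squares comes from probabilistic automata, see~\cite{Rote2}. ETH bounds for universality of finite automata appear in~\cite{FK}; we need a rejected word of linear length and give a direct construction.
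\end{remark}

\begin{problem}
Are the relations $\mu<1$ and $\mu=\eta$ decidable for positive rational matrices of dimension $2$, $3$ or $4$?
\end{problem}

\begin{problem}
The sets $\setX$ constructed for Theorem~\ref{T:two} contain singular matrices. Does the theorem remain true in the plane if all matrices are required to be nonsingular?
\end{problem}

\section{Proofs}\label{S:proofs}

We treat both radii at once. Let $\setP$ be the outer set, $\setX$ the inner set, and $\sigma\in\{1,-1\}$. Put
\[
\Lambda=\ln\eta(\setX,\setP)\quad\text{if }\sigma=1,\qquad
\Lambda=-\ln\mu(\setP,\setX)\quad\text{if }\sigma=-1.
\]
Let $\|\cdot\|$ be the sum of the absolute values of the entries. Multiplying a positive matrix on either side by a matrix from $\setP$ changes its norm by a factor bounded away from $0$ and $\infty$. Hence in both cases
\begin{equation}\label{E:Lambda}
\Lambda=\lim_{n\to\infty}\frac1n\,\min_{P^{(i)}\in\setP}\,\max_{X_i\in\setX}\,\sigma\ln\|X_nP^{(n)}\cdots X_1P^{(1)}\|.
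\end{equation}
Except in Section~\ref{S:proofupper}, $\setP=\{P_0,P_1\}$ is a fixed crossing pair.

\subsection{Simulation of weighted graphs}

Given a finite set $Q$, we call the elements of $(Q\times\{0,1\})\cup\{*\}$ \emph{states}. The state $(q,b)$ \emph{admits} only the letter $b$. The \emph{neutral} state $*$ admits both letters $0$ and $1$.

\begin{lemma}\label{L:points}
There are $c_0,K_0>0$, depending only on $\setP$ and $\sigma$, with the following property. Let $|Q|=m$ and $\delta=c_0m^{-2/(N-1)}$. Then to each state $s$ one can assign vectors $u_s,v_s\in[1/K_0,K_0]^N$ such that
\begin{equation}\label{E:kernel}
\begin{aligned}
v_{s'}^TP_bu_s&=1&&\text{if $s'=s$ and $s$ admits $b$},\\
\sigma\ln(v_{s'}^TP_bu_s)&\le-\delta&&\text{otherwise}.
\end{aligned}
\end{equation}
For $s\ne*$ these vectors are rational and computable in time polynomial in $m$. The matrix $u_*v_*^T$ is rational and independent of $m$.
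\end{lemma}

\begin{proof}
Define a surface $\Gamma$ and vectors $v(z)$, $z\in\Gamma$, by
\begin{align*}
\Gamma&=\{z>0: z_1^2+\dots+z_N^2=1\},& v(z)&=z&&\text{if }\sigma=1,\\
\Gamma&=\{z>0: z_1\cdots z_N=1\},& v(z)&=\tfrac1N(z_1^{-1},\dots,z_N^{-1})^T&&\text{if }\sigma=-1.
\end{align*}
Then $v(z)^Tz=1$, and on each compact subset of $\Gamma$ we have, for some $c>0$,
\begin{equation}\label{E:curv}
\sigma\ln\bigl(v(z')^Tz\bigr)\le-c|z-z'|^2.
\end{equation}
Indeed, for $\sigma=1$ we have $v(z')^Tz=1-|z-z'|^2/2$. For $\sigma=-1$ the numbers $t_i=\ln(z_i/z_i')$ sum to zero, so $v(z')^Tz=1+\frac1N\sum_i(\exp t_i-1-t_i)$.

Let $C_b$ be the set of $u>0$ for which $\sigma(P_b-P_{1-b})u$ has a positive coordinate. It is an open cone, nonempty because $P_0$ and $P_1$ are incomparable. By the hourglass property,
\begin{equation}\label{E:cone}
\sigma(P_b-P_{1-b})u\ge0,\qquad (P_b-P_{1-b})u\ne0\qquad\text{for }u\in C_b.
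\end{equation}
In particular $C_0$ and $C_1$ are disjoint. The open orthant is connected, so it contains a vector outside both cones, and this vector lies in the kernel of $P_0-P_1$. The kernel is a rational subspace. We can therefore choose $u_*>0$, proportional to a rational vector, with $z_*:=P_0u_*=P_1u_*\in\Gamma$. Put $v_*=v(z_*)$. The formulas for $v$ show that $u_*v_*^T$ is rational.

Since $P_b$ is nonsingular, $\Gamma\cap P_bC_b$ is nonempty and open in $\Gamma$. Choose disjoint compact sets $\Gamma_b\subset\Gamma\cap P_bC_b$, $b=0,1$, that avoid $z_*$. Take each of them to be the bi-Lipschitz image of a rational $(N-1)$-dimensional cube, under inverse stereographic projection if $\sigma=1$ and under $t\mapsto(t,1/(t_1\cdots t_{N-1}))$ if $\sigma=-1$. A uniform grid in the cube gives $m$ rational points $z_{(q,b)}\in\Gamma_b$, $q\in Q$, at mutual distances at least a constant times $m^{-1/(N-1)}$. For $s=(q,b)$ put
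\[
u_s=P_b^{-1}z_s\in C_b,\qquad v_s=v(z_s).
\]
Compactness provides $K_0$.

If $s$ admits $b$, then $P_bu_s=z_s$, and~\eqref{E:kernel} follows from~\eqref{E:curv}. If not, then~\eqref{E:cone} and compactness show that $\sigma v_{s'}^T(z_s-P_bu_s)$ is bounded below by a positive constant independent of $m$. Hence
\[
\sigma\ln(v_{s'}^TP_bu_s)\le\sigma\ln(v_{s'}^Tz_s)-c'\le-c'
\]
with a constant $c'>0$. It remains to take $c_0$ small enough.
\end{proof}

Let $1\le d\le N$. A \emph{weighted graph} is a finite directed graph, possibly with loops and parallel edges, in which each edge $e$ has a label in $\{0,1\}$ and a rational $(d\times d)$-matrix $W_e$, its \emph{weight}. Put $\iota=(1,0,\dots,0)^T\in\mathbb R^d$ and $E=\iota\iota^T$. For a path $\pi=e_1\dots e_n$ of length $|\pi|=n$, define
\[
\omega(\pi)=\iota^TW_{e_n}\cdots W_{e_1}\iota,\qquad g(\pi)=\sigma\ln\omega(\pi).
\]
We call $g(\pi)$ the \emph{gain} of $\pi$. Paths may start and end at any vertex, and the empty path has gain~$0$.

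Apply Lemma~\ref{L:points} to the vertex set $Q$. For $s=(q,b)$, form a nonsingular matrix whose first column is $P_bu_s$ and whose other columns are a rational basis of $v_s^\perp$. Let $P_bU_s$ consist of its first $d$ columns, and let $V_s$ consist of the first $d$ rows of its inverse. Then
\begin{equation}\label{E:UV}
U_s\iota=u_s,\qquad \iota^TV_s=v_s^T,\qquad V_sP_bU_s=I.
\end{equation}
For each edge $e\colon q\to q'$ with label $b$, and each $b'\in\{0,1\}$, put
\begin{equation}\label{E:X}
X_{e,b'}=U_{s'}W_eV_s,\qquad s=(q,b),\quad s'=(q',b').
\end{equation}
We call $s$ and $s'$ the \emph{entry} and \emph{exit} states of this matrix. The letter $b'$ is the inner player's prediction of the next outer move. Let $\setX$ be the set of all matrices~\eqref{E:X}. Let also $\setX_*=\setX\cup\{X_*\}$, where $X_*=u_*v_*^T$ has entry and exit state~$*$.

\begin{lemma}\label{L:sim}
There is $\tau_0>0$, depending only on $\setP,\sigma,d$ and the number $m$ of vertices, with the following property. If all weights are entrywise within $\tau_0$ of $E$, then all matrices in $\setX$ and all numbers $\omega(\pi)$ are positive, and the following assertions hold for $\kappa\ge0$.
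\begin{enumerate}[\rm(i)]
\item If, for some constant $C$, every finite binary word labels a path $\pi$ with $g(\pi)\ge\kappa|\pi|-C$, then $\Lambda\ge\kappa$.
\item Suppose that there is an infinite binary word such that
\[
g(\pi)\le\delta/2-\kappa(|\pi|+1)
\]
for every path $\pi$ labeled by a (possibly empty) segment of this word. Then $\Lambda\le-\kappa$.
\item Let $\sigma=1$. Then $\mu(\setX_*,\setP)=1$. If no path has positive gain, then also $\eta(\setX_*,\setP)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y\approx_\theta Y'$ if $\exp(-\theta)Y'\le Y\le\exp(\theta)Y'$, and put $\theta=\delta/6$. When $W_e=E$, the matrix~\eqref{E:X} equals $u_{s'}v_s^T>0$. So we can choose $\tau_0$ such that always
\begin{equation}\label{E:near}
X_{e,b'}\approx_\theta u_{s'}v_s^T.
\end{equation}

Let $\pi=e_1\dots e_n$ have label $b_1\dots b_n$. Put $b_{n+1}=0$ and $X_t=X_{e_t,b_{t+1}}$. By~\eqref{E:UV},
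\[
\omega(\pi)=v_{s'}^TP_0\,(X_nP_{b_n}\cdots X_1P_{b_1})\,u_s,
\]
where $s$ is the entry state of $X_1$ and $s'$ is the exit state of $X_n$. Thus $\omega(\pi)$ is positive and within a constant factor of the norm of the product. In view of~\eqref{E:Lambda}, this proves~(i).

Now consider an arbitrary product $\Pi=X_nP_{b_n}\cdots X_1P_{b_1}$ with $X_t\in\setX_*$. Call a position $t\ge2$ a \emph{break} unless the exit state of $X_{t-1}$ equals the entry state of $X_t$ and admits $b_t$. The breaks divide $X_1,\dots,X_n$ into \emph{runs}. Let $X_i,\dots,X_j$ be a run, with entry state $s$ and exit state $s'$, and put
\[
Y=X_jP_{b_j}\cdots X_{i+1}P_{b_{i+1}}X_i.
\]
If the run contains $X_*$, then all its members are $X_*$, and $Y=X_*$; we assign to it the empty path $\pi$. Otherwise we assign to it the path $\pi=e_{i+1}\dots e_j$ formed by the edges of all its members except the first. This path has label $b_{i+1}\dots b_j$. We claim that
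\begin{equation}\label{E:run}
Y\approx_{3\theta}\omega(\pi)\,u_{s'}v_s^T.
\end{equation}
This is clear if $\pi$ is empty. Otherwise, applying~\eqref{E:near} to $X_i$ and then using~\eqref{E:UV}, we get
\[
Y\approx_\theta xv_s^T,\qquad x=U_{s'}W_{e_j}\cdots W_{e_{i+1}}\iota.
\]
The vector $x$ is the image of a positive vector under $X_j$, so $x\approx_\theta\lambda u_{s'}$ for some $\lambda>0$. Write $s'=(q',b')$. The positive functional $v_{s'}^TP_{b'}$ takes the value $\omega(\pi)$ at $x$ and the value $1$ at $u_{s'}$. Hence $\omega(\pi)\approx_\theta\lambda$, which proves~\eqref{E:run}.

Substitute~\eqref{E:run} into $\Pi$ for every run. Each break then produces a scalar factor covered by the second line of~\eqref{E:kernel}. The number of breaks is one less than the number of runs, and $3\theta=\delta/2$. Therefore
\begin{equation}\label{E:main}
\sigma\ln\|\Pi\|\le C+\sum_{\text{runs}}\bigl(g(\pi)-\delta/2\bigr),
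\end{equation}
where $C$ is independent of $\Pi$. If all $X_t$ belong to $\setX$, then $\sum_{\text{runs}}(|\pi|+1)=n$. Taking for $b_1\dots b_n$ a prefix of the given infinite word, we obtain~(ii).

Finally, let $\sigma=1$. If all $X_t=X_*$, then $\Pi=X_*P_{b_1}$, so $\mu(\setX_*,\setP)\ge1$. Given any $X_1,\dots,X_n$, choose the letters $b_t$ so that a break follows each non-neutral $X_{t-1}$. All paths in~\eqref{E:main} are then empty, so $\mu(\setX_*,\setP)\le1$. If no path has positive gain, then~\eqref{E:main} bounds all products, and $1=\mu\le\eta\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:two}}\label{S:prooftwo}

We use Conway's theorem~\cite{Conway}, applied to a universal machine, in the following form. There are a function $f$ from the positive integers to themselves and positive integers $k,\alpha_j,\beta_j$ such that
\[
f(\ell)=\alpha_j\ell/\beta_j\quad\text{for }\ell\equiv j\pmod k,\qquad j=1,\dots,k,
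\]
and no algorithm decides, given $\nu\ge2$, whether the orbit $\nu,f(\nu),f(f(\nu)),\dots$ contains $1$. If it does, we say that $\nu$ \emph{halts}. We construct a weighted graph with $d=2$ for which $\Lambda<0$ if and only if $\nu$ halts. Since $\Lambda<0$ means $\eta(\setX,\setP)<1$ for $\sigma=1$ and $\mu(\setP,\setX)>1$ for $\sigma=-1$, this will prove the theorem.

\medskip\noindent\emph{The graph.}
A \emph{block} of length $\ell$ is the word $0^{\ell-1}1$. It is \emph{short} if $\ell=1$ and \emph{long} otherwise. A \emph{round} is a possibly empty sequence of long blocks followed by a short block. Let $\tau\in(0,1/4]$ be a rational number, to be fixed below, and let $(c,c')$ range over the two pairs $(\sigma,-2\sigma)$ and $(-2\sigma,\sigma)$. The graph has \emph{main} vertices $q_0,q_1,q_2$ and $q_{j,c}$. They are joined by the following transitions, each of which reads one block of length $\ell$.
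\[
\begin{array}{l|l|l}
\text{transition}&\text{block}&\text{factor}\\\hline
q_0\to q_1,\quad q_1\to q_1,\quad q_2\to q_2&\text{long}&1\\
q_2\to q_0&\text{short}&1\\
q_0\to q_2&\text{long}&(1+c\tau^\nu)(1+c'\tau^\ell)\\
q_0\to q_0&\text{short}&(1+c\tau^\nu)(1+c'\tau^\ell)\\
q_0\to q_{j,c},\quad q_1\to q_{j,c}&\text{long},\ \ell\equiv j\ (\mathrm{mod}\ k)&1+c\tau^{\alpha_j\ell}\\
q_{j,c}\to q_2&\text{long}&1+c'\tau^{\beta_j\ell}\\
q_{j,c}\to q_0&\text{short}&1+c'\tau^{\beta_j\ell}
\end{array}
\]
Every factor has the form $a(1+h\tau^{\alpha\ell})$, where $a\in\{1,1+c\tau^\nu\}$, $|h|\le2$ and $\alpha\ge1$. A short transition is realized by a single edge with label $1$ and weight $a(1+h\tau^\alpha)E$. A long transition is realized by its own cycle of $k$ new vertices, which counts zeros modulo $k$. An edge labeled $0$ enters the cycle, the edges of the cycle are labeled $0$, and edges labeled $1$ leave it at the admissible residues of $\ell$. These three kinds of edges have, respectively, the weights
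\[
\begin{bmatrix}1&0\\\tau^\alpha&0\end{bmatrix},\qquad
\begin{bmatrix}1&0\\0&\tau^\alpha\end{bmatrix},\qquad
a\begin{bmatrix}1&h\tau^\alpha\\0&0\end{bmatrix}.
\]
The product of the weights along a block of length $\ell$ is then $a(1+h\tau^{\alpha\ell})E$. A proper part of a transition has $\omega=1$ or $\omega=a$.

All weights are within $5\tau$ of $E$. The underlying graph does not depend on $\nu$ or $\tau$, so neither do $\delta$ and $\tau_0$. Fix $\tau$ once and for all with $5\tau\le\tau_0$ and $27\tau\le\delta/2$. Then $\setX$ is computable from $\nu$, and its cardinality is bounded by an absolute constant.

Every edge labeled $1$ ends at a main vertex, and its weight has zero second row. Consequently the gain is additive when a path is cut after such an edge. Moreover, if $\pi$ does not visit $q_0$ between its endpoints, then the table shows that $\omega(\pi)$ is a product of at most two numbers from $[1-2\tau,1+2\tau]$. For such paths
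\begin{equation}\label{E:piece}
|g(\pi)|\le8\tau.
\end{equation}

\medskip\noindent\emph{The gain of a round.}
Consider a round with block lengths $\ell_0,\dots,\ell_r$, where $\ell_r=1$. A path that starts at $q_0$ and reads this round ends at $q_0$ and makes exactly one \emph{test}. A test compares either $\nu$ with $\ell_0$, or $\alpha_j\ell_i$ with $\beta_j\ell_{i+1}$, where $i<r$ and $\ell_i\equiv j\pmod k$. For this path
\[
\omega=(1+\sigma x)(1-2\sigma y),\qquad \sigma(\omega-1)=x-2y-2\sigma xy,
\]
where $x$ and $y$ are the powers of $\tau$ whose exponents are the two compared integers. Every test is available, with either assignment of the two powers to $x$ and $y$. The gain has the sign of $\sigma(\omega-1)$.

If the compared integers are equal, then $x=y\le1/4$ and the gain is negative. If they differ, we can arrange that $y\le x/4$. Then $\sigma(\omega-1)\ge x-x/2-x/8>0$, and the gain is positive.

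\medskip\noindent\emph{Suppose that $\nu$ does not halt.}
Then every round has a test comparing different integers, since otherwise its block lengths would form an orbit from $\nu$ to $1$. For any binary word $w$, the word $w11$ is a concatenation of rounds. Read it from $q_0$ with positive gain in each round, and delete the last two edges. The resulting path has label $w$, and by~\eqref{E:piece} its gain is at least $-8\tau$. Lemma~\ref{L:sim}(i) gives $\Lambda\ge0$.

\medskip\noindent\emph{Suppose that $\nu$ halts.}
Let $w$ be the round whose block lengths are $\nu,f(\nu),\dots$, up to the first occurrence of $1$. There are finitely many paths from $q_0$ with label $w$, and all have negative gain. Choose $\kappa_0\in(0,\tau]$ such that these gains are at most $-\kappa_0$.

Let $\pi$ be labeled by a segment of $www\dots$. In this word, $11$ occurs exactly at the ends of the copies of $w$. After reading $11$, any path is at $q_0$. Conversely, once a path has read its first letter $1$, each later arrival at $q_0$ completes an occurrence of $11$. Cut $\pi$ after its first letter $1$ and after each occurrence of $11$. This gives some number $i\ge0$ of paths from $q_0$ with label $w$, and at most three other pieces. These pieces satisfy~\eqref{E:piece} and have total length less than $3|w|$. Thus $|\pi|+1\le(i+3)|w|$, and
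\[
g(\pi)\le24\tau-i\kappa_0\le27\tau-\frac{\kappa_0}{|w|}(|\pi|+1).
\]
Lemma~\ref{L:sim}(ii) gives $\Lambda\le-\kappa_0/|w|<0$. The theorem is proved.\qed

\subsection{Proof of Theorem~\ref{T:five}}

We keep $f$, $k$ and $\nu$ from Section~\ref{S:prooftwo}. This time the inner player writes the computation. For integers $a,a'$ define linear maps of $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in\mathbb R^4$ by
\begin{align*}
F_{a,a'}\xi&=\bigl(\xi_0,\ \xi_1+a\xi_0,\ \xi_2+a'\xi_0,\ \xi_3+2a\xi_1+2a'\xi_2+(a^2+a'^2)\xi_0\bigr),\\
F\xi&=(\xi_0,\ \xi_2,\ 0,\ \xi_3).
\end{align*}
When $\xi_0=1$, regard $\xi_1,\xi_2$ as counters and call $\xi_3-\xi_1^2-\xi_2^2$ the \emph{defect}. The map $F_{a,a'}$ adds $(a,a')$ to the counters and preserves the defect. The map $F$ overwrites the first counter with the second, and increases the defect by the square of the discarded value.

Take $d=5$ and the graph with vertices $q_0,q_1,q_1',\dots,q_k'$ and the edges listed below. Each edge is present with both labels. Its weight is specified by the image of $(y,\xi)\in\mathbb R\times\mathbb R^4$.
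\[
\begin{array}{l|l}
\text{edge}&\text{image of }(y,\xi)\\\hline
q_0\to q_1&\bigl(y,\ \tau\nu^{-2}y\,(1,\nu,0,\nu^2)\bigr)\\
q_1\to q_j'&\bigl(y,\ \tau F_{-j,\,f(j)}\xi\bigr)\\
q_j'\to q_j'&\bigl(y,\ \tau F_{-k,\,f(j+k)-f(j)}\xi\bigr)\\
q_j'\to q_1&(y,\ \tau F\xi)\\
q_1\to q_0&\bigl(y+\sigma\tau\bigl(\xi_0-2(\xi_3-2\xi_1+\xi_0)\bigr),\ 0\bigr)
\end{array}
\]
The weights are $E+O(\tau)$ uniformly in $\nu$. So Lemma~\ref{L:sim} applies for a fixed small rational $\tau>0$, and the cardinality of $\setX_*$ is bounded by an absolute constant.

Consider a path from $q_0$ up to its first return to $q_0$, and normalize $\xi$ along it so that $\xi_0=1$. The counters start at $(\nu,0)$, with zero defect. An excursion from $q_1$ through $q_j'$ with $i$ loops subtracts $j+ik$ from the first counter, adds $f(j+ik)$ to the second, and applies $F$. It leaves the defect unchanged exactly when the first counter was $j+ik$, and in that case it performs one iteration of $f$. The product of the weights along the whole path is
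\[
\bigl(1+\sigma\lambda(1-2\Delta)\bigr)E,\qquad\lambda>0,
\]
where the nonnegative integer $\Delta$ is the defect plus $(\xi_1-1)^2$, both evaluated before the last edge. The gain is positive if and only if $\Delta=0$. A path with $\Delta=0$ exists if and only if $\nu$ halts.

For an arbitrary path, the gain is the sum of the gains between consecutive visits to $q_0$. Indeed, before the first visit the vector $\iota$ is unchanged, and after the last visit the coordinate $y$ is unchanged.

If $\nu$ does not halt, then no path has positive gain. Lemma~\ref{L:sim}(ii) with $\kappa=0$ gives $\Lambda\le0$. If $\nu$ halts, then any word can be read by repeating a closed path of positive gain, and Lemma~\ref{L:sim}(i) gives $\Lambda>0$. For $\sigma=-1$ this says that $\mu(\setP,\setX)<1$ if and only if $\nu$ halts.

For $\sigma=1$ we use the set $\setX_*$. By Lemma~\ref{L:sim}(iii), always $\mu(\setX_*,\setP)=1$, and $\eta(\setX_*,\setP)=1$ if $\nu$ does not halt. If $\nu$ halts, then $\eta(\setX_*,\setP)\ge\eta(\setX,\setP)>1$. The theorem is proved.\qed

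\subsection{Proof of Theorem~\ref{T:upper}}\label{S:proofupper}

We use Bronshtein's theorem~\cite{Bron}: for fixed $r$ and $C$, and for $0<\zeta\le1$, the convex $C$-Lipschitz functions $[0,1]^r\to[-C,C]$ can be covered by $2^{O(\zeta^{-r/2})}$ balls of radius $\zeta$ in the uniform norm.

Here $\setP$ and $\setX$ are arbitrary sets as in the theorem. For a finite set $Z$ of positive vectors, put
\[
h_Z(y)=\sigma\max_{z\in Z}\sigma y^Tz,\qquad T_PZ=\{XPz: X\in\setX,\ z\in Z\}.
\]
Inequalities between the functions $h_Z$ are understood for $y\ge0$. Since
\[
h_{T_PZ}(y)=\sigma\max_{X\in\setX}\sigma h_Z(P^TX^Ty),
\]
we have, for $a>0$,
\begin{equation}\label{E:mono}
h_Z\le a\,h_{Z'}\quad\Longrightarrow\quad h_{T_PZ}\le a\,h_{T_PZ'}.
\end{equation}
For a word $w$ over $\setP$, let $T_w$ be the corresponding composition of the maps $T_P$. With $\one=(1,\dots,1)^T$, formula~\eqref{E:Lambda} becomes
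\begin{equation}\label{E:Lh}
\Lambda=\lim_{n\to\infty}\frac1n\min_{w\in\setP^n}\sigma\ln h_{T_w\{\one\}}(\one).
\end{equation}
Let $L$ and $D$ be positive integers, to be chosen below. Put $R=NK^2$ and $\Omega=[R^{-2},R]^N$. Let $G$ be the set of points of $\Omega$ whose coordinates are multiples of $1/(R^2DL)$, so that $|G|\le(R^3DL)^N$.

\medskip\noindent\emph{One step.}
Given $Z\subset G$ and $P\in\setP$, put $a=h_{T_PZ}(\one)$ and $Y=a^{-1}T_PZ$. The coordinates of any vector in $Y$ are within a factor $K^2$ of each other. A vector $z_0\in Y$ at which $h_Y(\one)$ is attained has coordinate sum $1$, and hence lies in $[1/R,1]^N$. Any vector of $Y\setminus\Omega$ is therefore strictly greater or strictly smaller than $z_0$. By the choice of $z_0$, it is smaller if $\sigma=1$ and greater if $\sigma=-1$. So we can delete these vectors without changing $h_Y$. We round the remaining vectors down to $G$, which decreases $h_Y$ by a factor of at most $1+1/(DL)$.

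Repeating this step along a word $w\in\setP^L$ and using~\eqref{E:mono}, we obtain a set $Y\subset G$ and a rational number $a(Z,w)>0$ such that
\[
a(Z,w)\,h_Y\le h_{T_wZ}\le\exp(1/D)\,a(Z,w)\,h_Y.
\]

\medskip\noindent\emph{A finite graph.}
Call $Y,Z\subset G$ \emph{close} if each of $h_Y,h_Z$ is at most $1+1/D$ times the other. This can be checked by solving at most $|Y|+|Z|$ linear programs on the simplex $\{y\ge0:\one^Ty=1\}$. We build a graph, starting from the single vertex $\{\one\}$. For each vertex $Z$ and each $w\in\setP^L$, compute $Y$ as above. If $Y$ is close to an existing vertex, let $Z'$ be such a vertex; otherwise add the vertex $Z'=Y$. Draw an edge $Z\to Z'$ with label $w$ and cost $\sigma\ln a(Z,w)$. For every edge,
\begin{equation}\label{E:edge}
\exp(-2/D)\,a(Z,w)\,h_{Z'}\le h_{T_wZ}\le\exp(2/D)\,a(Z,w)\,h_{Z'}.
\end{equation}

Distinct vertices are not close, and $h_Z\ge R^{-2}$ on the simplex. Hence the functions
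\[
t\mapsto\sigma h_Z(t_1,\dots,t_{N-1},1-t_1-\dots-t_{N-1}),\qquad t\in[0,1]^{N-1},
\]
for distinct vertices $Z$ are more than $1/(R^2D)$ apart in the uniform norm. They are convex, and they are bounded and Lipschitz with constants depending only on $N$ and $K$. By Bronshtein's theorem, the graph has $2^{O(D^{(N-1)/2})}$ vertices.

A word $w$ of length $iL$ determines a path of $i$ edges from $\{\one\}$. By~\eqref{E:mono} and~\eqref{E:edge}, the cost of this path differs from $\sigma\ln h_{T_w\{\one\}}(\one)$ by at most $2i/D+O(1)$. All vertices are reachable from $\{\one\}$. So, by~\eqref{E:Lh}, the minimum mean cost $\chi$ of a cycle satisfies
\[
|\Lambda-\chi/L|\le\frac2{DL}.
\]
Karp's algorithm~\cite{Karp} finds the minimum cycle mean of a graph with rational costs in polynomial time. If $DL\ge4/\eps$ and the costs are evaluated with error at most $\eps/2$, we obtain $\Lambda$ with error at most $\eps$.

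\medskip\noindent\emph{Choice of the parameters.}
Put $M=(\eps^{-1}\log_2p)^\gamma\ge1$, and choose integers $L,D$ with
\[
\frac M{\log_2p}\le L\le\frac M{\log_2p}+2,\qquad 4M^{2/(N-1)}\le D\le8M^{2/(N-1)}.
\]
Then $DL\ge4M^{1/\gamma}/\log_2p=4/\eps$. The graph has $2^{O(M)}$ vertices, each with at most $p^L\le p^22^M$ outgoing edges, and $|G|=2^{O(M)}$. The total time is $2^{O(M)}S^{O(1)}$.

Suppose finally that $\setX$ is an $\setH$-set. Then $T_P\{z\}$ can be replaced by its greatest element if $\sigma=1$, or by its least element if $\sigma=-1$, without changing $h$. All vertices are then singletons, so there are at most $|G|$ of them. The choice $L=1$, $D=\lceil4/\eps\rceil$ gives polynomial time. The theorem is proved.\qed

\subsection{Proof of Theorem~\ref{T:lower}}

We need the following auxiliary assertion.

\begin{lemma}\label{L:sat}
Given a 3-CNF formula with $n_1$ variables and $n_2$ clauses, put $n=n_1+n_2$. One can construct in polynomial time a graph with $O(n)$ vertices and edges, labeled by $0$ and $1$, with the following properties. If the formula is unsatisfiable, then every binary word labels a path. If it is satisfiable, then some binary word of length $O(n)$ labels no path.
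\end{lemma}

\begin{proof}
Repeating literals if necessary, assume that each clause has exactly three of them. Call the letters $a_1,a_2,a_3$ \emph{digits}. A \emph{certificate} is a word $x_1\dots x_{n_1}\#\,y_1\dots y_{n_2}$ in which all $x_i$ and $y_j$ are digits. It makes variable $i$ true if $x_i=a_1$ and false otherwise, and it selects the $h$th literal of clause $j$ if $y_j=a_h$. It is \emph{valid} if all selected literals are true. A valid certificate exists if and only if the formula is satisfiable.

We first construct a nondeterministic automaton that accepts exactly those words over $\{a_1,a_2,a_3,\#\}$ which are not valid certificates. It is the disjoint union of two parts. The first is a deterministic automaton with $O(n)$ states that accepts the words which are not certificates. The second has an initial state and an accepting state, each with loops on all digits. It also has states $(t,i)$, where $t$ is a truth value and $1\le i\le n_1$, and states $[h,j]$, where $1\le h\le3$ and $1\le j\le n_2$. Its remaining transitions are:
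\begin{itemize}
\item from the initial state to $(t,n_1)$, on each digit representing the truth value $t$;
\item $(t,i)\to(t,i-1)$ and $[h,j]\to[h,j-1]$ on every digit, for $i,j\ge2$;
\item $(t,i)\to[h,j]$ on $\#$, if assigning $t$ to variable $i$ falsifies the $h$th literal of clause $j$;
\item from $[h,1]$ to the accepting state, on $a_h$.
\end{itemize}
On a certificate, a computation that leaves the initial state at $x_i$ is in the state $(t,i)$ when it meets $\#$, where $t$ is the value of variable $i$. From $[h,j]$ it goes on to accept if and only if $y_j=a_h$. So the second part accepts a certificate exactly when it is invalid. The whole automaton has $O(n)$ states and transitions.

Add transitions on a fifth letter $\$$ from every accepting state to both initial states, and regard the result as a labeled graph. If the formula is unsatisfiable, the automaton accepts all words, so every word over the five letters labels a path. If $w$ is a valid certificate, then $\$w\$$ labels no path.

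Finally, encode the five letters by the prefix code $1,01,001,0001,0000$, and replace each edge by its own chain of edges spelling the codeword. Every binary word is a prefix of a concatenation of codewords, which settles the unsatisfiable case. Every edge labeled $1$ ends at an original vertex, and a path from an original vertex decodes uniquely. Hence, in the satisfiable case, the letter $1$ followed by the code of $\$w\$$ labels no path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Apply Lemma~\ref{L:sim} to the graph of Lemma~\ref{L:sat}, with $d=1$ and all weights equal to $1$. The set $\setX$ consists of matrices $u_{s'}v_s^T$ and is computable in polynomial time. Its entries lie in $[1/K,K]$ for a constant $K$ depending only on $\setP$. Every path has gain~$0$.

If the formula is unsatisfiable, Lemma~\ref{L:sim}(i) gives $\Lambda\ge0$. Otherwise let $w$ be a word of length $O(n)$ that labels no path. Every segment of $www\dots$ of length $2|w|$ contains $w$. So each path $\pi$ labeled by a segment of this word has $|\pi|+1\le2|w|$. Lemma~\ref{L:sim}(ii), with $\kappa=\delta/(4|w|)$, gives
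\[
\Lambda\le-\frac{\delta}{4|w|}\le-c_1n^{-1-2/(N-1)}=-c_1n^{-1/\gamma},
\]
where $c_1\in(0,1)$ is a rational constant depending only on $\setP$.

Choose a rational $\eps$ of bit length $O(\log n)$ between $\frac14c_1n^{-1/\gamma}$ and $\frac13c_1n^{-1/\gamma}$. Computing $\Lambda$ with error at most $\eps$ then decides satisfiability. Both $S$ and $1/\eps$ are polynomial in $n$, which proves~(i). An algorithm with running time $2^{c\eps^{-\gamma}}S^{O(1)}$ would decide satisfiability in time $2^{c(4/c_1)^\gamma n}n^{O(1)}$. For sufficiently small $c>0$ this contradicts ETH, which proves~(ii). The two values of $\sigma$ give the assertions for the two radii.
\end{proof}

\end{document}
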